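# A short proof of the validity of Markov neighborhood regression for high-dimensional generalized linear models

Claude

*Autonomous unpublished manuscript*

Markov neighborhood regression draws inference on one coefficient of a high-dimensional generalized linear model from a small subset regression. Sun and Liang proved its validity for mixed features by establishing exact support recovery in every penalized regression that the method runs. This article gives a shorter, self-contained proof. Their three validity conditions all follow from one deterministic lemma: a penalized fit keeps every true variable and adds at most a constant multiple as many false ones. The argument needs no primal-dual witness, incoherence condition or third derivative. Two further lemmas derive the limit laws of the Wald and likelihood ratio statistics, for which the original article relies on a citation.

**KEYWORDS**
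amenable penalty, confidence interval, Markov blanket, nodewise regression, variable screening

## 1 | INTRODUCTION

Confidence intervals and *P*-values for single coefficients are hard to obtain when the number of features $p$ exceeds the sample size $n$. One approach corrects the bias of a penalized estimator.[1,2] Markov neighborhood regression (MNR)[3] instead refits a small model containing the feature of interest, its Markov blanket and the variables selected for the response. The method was first justified for Gaussian features. Sun and Liang[4] extended it to generalized linear models (GLMs) with mixed features, and their Theorem 1 is the subject of this article.

To our knowledge, theirs is the only proof of that theorem. It shows that each of $p+1$ penalized regressions recovers its support exactly. For this it imports a primal-dual witness theorem,[5] an error bound for nonconvex estimators[6] and two tail bounds for graphical models,[7] and then verifies strict dual feasibility. The passage to inference is referred to Portnoy.[8]

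However, the validity conditions only ask that the selected sets contain the true ones and be small. An $\ell_2$ error bound gives containment. It also gives smallness, because each false selection moves either a coefficient or a coordinate of the gradient by an amount comparable to the penalty level. The error bound is proved here in a few lines, so none of the imported results is needed.

The ingredients have precedents. Reference 3 already notes that screening can replace consistent selection in MNR. Our error bound shortens the argument of Loh and Wainwright.[6] Counting false selections through the stationarity equations is known for the Lasso[9] and for least squares with concave penalties.[10] The test vector in Lemma 2 comes from the analysis of the Lasso under the irrepresentable condition,[11,12] and is adapted here to nonconvex penalties. Zhao et al[13] justify classical intervals by showing that the selected set is asymptotically nonrandom. Lemma 3 uses the convexity argument of Hjort and Pollard,[14] and related limit theorems appear in References 8 and 15.

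Section 2 recalls the method. Section 3 states the theorem and relates it to the original. Section 4 discusses its scope. The assumptions and all proofs are in Appendix A.

## 2 | A BRIEF REVIEW OF MNR FOR GLMS

We observe $n$ independent copies of $(Y,X_1,\ldots,X_p)$. Given the features $x$, the response has density

$$f(y\mid x)=c(y,\sigma)\exp\{[\vartheta y-\varphi(\vartheta)]/\sigma^2\},\qquad \vartheta=x^T\beta^*, \tag{1}$$

with a fixed dispersion $\sigma^2$. Let $S_*$ index the features with nonzero coefficients. The features follow a mixed graphical model. That is, each $X_j$ follows a GLM given the others, and the features with nonzero coefficients in that GLM form the Markov blanket $\xi_j$. Put $k=\max_j|\xi_j|$.

**Algorithm 1.** MNR for GLMs[4]

(a) Fit a penalized GLM of $Y$ on all features. Let $\hat S_*$ be the selected set.

(b) For each $j$, fit a penalized GLM of $X_j$ on the other features, without using $Y$. Let $\hat\xi_j$ be the selected set.

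(c) For each $j$, fit an unpenalized GLM of $Y$ on the features in $D_j=\{j\}\cup\hat\xi_j\cup\hat S_*$. Report the usual interval and test for $\beta_j$.

In Reference 4, proving the algorithm valid means proving its conditions (6) to (8). These require that, with probability tending to one,

$$\hat S_*\supseteq S_*,\qquad \hat\xi_j\supseteq\xi_j,\qquad |D_j|=o(\sqrt n)\qquad\text{for all } j. \tag{2}$$

We also study the output of step (c) directly. Let $W_j$ be the estimate of $\beta_j$ minus $\beta_j^*$, divided by the standard error computed from the observed information. Let $\Lambda_j$ be twice the log-likelihood ratio for the hypothesis $\beta_j=\beta_j^*$ in the subset model.

## 3 | VALIDITY OF MNR FOR HIGH-DIMENSIONAL GLMS

**Theorem 1** (Validity of Algorithm 1). *In the setting of Section 2, suppose that*

$$\max\{1,|S_*|,k\}=o\big(\min\{n/\log p,\sqrt n\}\big).$$

*Let steps (a) and (b) use amenable penalties and return any local minimizers.*

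*(i) Under Assumptions 1 to 3, the conditions (2) hold with probability tending to one, with $\max_j|D_j|\le C(1+|S_*|+k)$ for a constant $C$.*

*(ii) If step (a) also satisfies Assumptions 4 and 5, then $P(\hat S_*=S_*)\to1$ and, uniformly in $j$,*

$$W_j\xrightarrow{d}N(0,1),\qquad \Lambda_j\xrightarrow{d}\chi^2_1. \tag{3}$$

Part (i) is the theorem of Sun and Liang, with the same penalties and sparsity range and fewer assumptions. It rests on Lemma 1 alone. Part (ii) adds a step that their proof does not treat. Since $D_j$ depends on the responses, a limit theorem for a fixed model cannot be applied on the strength of (2) alone.

*Remark* 1 (Hypotheses). Each of our assumptions is stated in Reference 4 or used in its proof, in the same or a stronger form. Table A1 gives the correspondence. Some are missing from the numbered list there. In particular, the minimum signal must be large relative to the penalty level $\lambda$, and no proof can avoid this. Take two correlated Gaussian features, $Y=n^{-1/4}X_1+\epsilon$ with Gaussian noise, and the Lasso with a small fixed $\lambda$. The signal eventually exceeds every multiple of $\sqrt{\log p/n}$. Yet the gradient of the loss at zero tends to zero, so $\hat S_*$ is empty with probability tending to one.

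*Remark* 2 (Unknown dispersion). By Slutsky's theorem, (3) persists when $\sigma^2$ is replaced by a consistent estimator.

## 4 | DISCUSSION

The proof separates the roles of the assumptions. Curvature bounds and signal strength give (2). Incoherence serves only to remove the dependence of $D_j$ on the responses. It is therefore not needed in any of the $p$ nodewise regressions, which never see the responses.

Two limitations are inherited from Reference 4. First, the eigenvalue and curvature bounds together force $p=O(n)$; Remark 3 shows how to lift this for part (i). Second, for a nonlinear GLM with $\lambda\asymp\sqrt{\log p/n}$ and $p\ge n$, Assumption 5 requires $|S_*|=o(\sqrt n/\log p)$. The original proof imposes the stronger restriction $O(\sqrt n/\log^{3/2}p)$ on both $|S_*|$ and $k$, even to obtain (2). For nonlinear models with $|S_*|$ between $\sqrt n/\log p$ and $\sqrt n$, we prove (2) but make no claim about (3). For the normal linear model, both parts cover the whole sparsity range.

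## APPENDIX A

### A.1 Formulation of the penalized regressions

All $p+1$ regressions in steps (a) and (b) have the same form. With rows $x_i$, responses $y_i$ and cumulant function $\psi$, the loss is the convex function

$$L(\theta)=\frac1n\sum_{i=1}^n\{\psi(x_i^T\theta)-y_ix_i^T\theta\}.$$

The estimate $\hat\theta$ is any local minimizer of $L(\theta)+\sum_l\rho_\lambda(\theta_l)$ on $\{\|\theta\|_1\le R\}$. The constant dispersion factor is absorbed into the penalty. Write $\theta^*$ for the true parameter, and put

$$S=\operatorname{supp}\theta^*,\qquad s=|S|,\qquad \Delta=\hat\theta-\theta^*,\qquad Q=\nabla^2L(\theta^*).$$

In step (a), $\psi=\varphi$ and $\theta^*=\beta^*$. An intercept, if present, is a coordinate whose column consists of ones. It is counted in $S$ when nonzero and is always kept in step (c). Thus $s\le1+\max\{|S_*|,k\}$.

### A.2 Proof of validity

#### A.2.1 Definitions and assumptions

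**Definition 1** (Amenable penalty[5]). A penalty $\rho_\lambda$ is $\mu$-amenable, for $\mu\ge0$, if it has the following properties. It is even and vanishes at zero, and $\rho_\lambda(t)+\mu t^2/2$ is convex. On $(0,\infty)$ it is differentiable and nondecreasing, $\rho_\lambda(t)/t$ is nonincreasing, and $\rho_\lambda'(0+)=\lambda$.

For $t>0$, the function $\rho_\lambda'(t)+\mu t$ is nondecreasing, and $0\le\rho_\lambda'(t)\le\rho_\lambda(t)/t\le\lambda$. Hence

$$(\lambda-\mu t)_+\le\rho_\lambda'(t)\le\lambda. \tag{A1}$$

Below, the constants do not depend on $n$ or on the node, though they may differ between steps (a) and (b). The tuning parameters $\lambda,R>0$ may depend on both. Inequalities involving the data are assumed to hold simultaneously, with probability tending to one. The first three assumptions apply to every regression.

**Assumption 1.** The penalty is $\mu$-amenable. There are constants $\alpha>0$ and $\gamma\ge0$ such that $a:=\alpha-3\mu/4>0$ and, with $\tau=\gamma\log p/n$,

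$$\langle\nabla L(\theta^*+v)-\nabla L(\theta^*),v\rangle\ge\alpha\|v\|_2^2-\tau\|v\|_1^2\qquad\text{for }\|v\|_2\le1. \tag{A2}$$

Moreover,

$$4\|\nabla L(\theta^*)\|_\infty\le\lambda,\qquad \max\Big\{2\|\theta^*\|_1,\frac{12s\lambda}{a}\Big\}\le R\le\frac{\alpha}{8\lambda},\qquad 4\tau R\le\lambda.$$

**Assumption 2.** $n^{-1}\sum_ix_ix_i^T\preceq\rho_{\max}I$ and $\psi''\le\kappa_2$.

**Assumption 3.** $|\theta_l^*|\ge3\lambda\sqrt s/(2a)$ for all $l\in S$.

The last two assumptions concern only step (a), and are used only in part (ii).

**Assumption 4.** $\mu\le\alpha$, $|\varphi'''|\le\kappa_3$, and $\max_lE\exp(cX_l^2)$ is bounded for some $c>0$. For some $\eta\in(0,1)$, every row of $Q_{S^cS}Q_{SS}^{-1}$ has $\ell_1$ norm at most $1-\eta$.

**Assumption 5.** $2(2-\eta)\|\nabla L(\beta^*)\|_\infty\le\eta\lambda$ and $\kappa_3s\lambda\sqrt{\log(np)}\to0$.

**TABLE A1** Origin of the assumptions. Numbers in the right column refer to Reference 4, whose Corollary 1 carries the proof of its Theorem 2 over to step (a).

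| Here | In Reference 4 |
|---|---|
| Assumption 1, except $4\tau R\le\lambda$ | Assumption 1 and the hypotheses of Corollary 1, with $\alpha_2=\alpha_1$ as in Lemma 2 |
| $4\tau R\le\lambda$ | Required by Lemma 7(b) |
| Assumption 2 | Assumptions 2, 7 and 11; a column of ones adds at most 1 to $\rho_{\max}$ |
| Assumption 3 | Assumptions 5 and 10, as used in Part (ii) of the proof of Theorem 2 |
| Assumption 4 | Corollary 1 and Assumptions 6, 9 and 11; Taylor's theorem turns Assumption 6 into $\log E\exp(X_l^2)\le\kappa_v+\kappa_h/2$ |
| Assumption 5 | (A15), and the bound $\kappa_3s\lambda\log p=O(1)$ imposed at the end of Part (i) of the proof of Theorem 2 |

The bound in the last row implies ours when $p\ge n^{1/4}$. For smaller $p$, ours is automatic at the rate $\lambda=O(\sqrt{\log p/n})$ used there.

The conditions on the gradient hold for the usual choice of $\lambda$. Given the design, the errors $\varepsilon_i=y_i-\psi'(x_i^T\theta^*)$ of a regression with dispersion $\sigma^2$ are independent. With $\vartheta_i=x_i^T\theta^*$,

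$$\log Ee^{t\varepsilon_i}=\sigma^{-2}\{\psi(\vartheta_i+\sigma^2t)-\psi(\vartheta_i)-\sigma^2t\psi'(\vartheta_i)\}\le\sigma^2\kappa_2t^2/2. \tag{A3}$$

For a design satisfying Assumption 2, Chernoff's bound gives

$$P(\|\nabla L(\theta^*)\|_\infty>t)\le2(p+1)\exp\{-nt^2/(2\sigma^2\kappa_2\rho_{\max})\}.$$

Let $p\to\infty$ and $\lambda=A\sqrt{\log p/n}$ with a large constant $A$. A union bound then gives all the gradient conditions in Assumptions 1 and 5. Also, $4\tau R\le\lambda$ follows from $R\le\alpha/(8\lambda)$ once $A^2\ge\alpha\gamma/2$.

#### A.2.2 Error and size of a penalized fit

**Lemma 1.** *Suppose that a regression satisfies the inequalities of Assumptions 1 and 2, and that $196\tau s\le a/16$. Then*

$$\|\Delta\|_2\le\frac{4\lambda\sqrt s}{3a},\qquad \|\Delta\|_1\le\frac{5\lambda s}{a},\qquad |\operatorname{supp}\hat\theta\setminus S|\le\frac{4(\kappa_2\rho_{\max}+\mu)^2}{a^2}\,s.$$

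*Proof.* Put $\mathcal E=\langle\nabla L(\hat\theta)-\nabla L(\theta^*),\Delta\rangle$. The objective has a nonnegative derivative at $\hat\theta$ in the feasible direction $-\Delta$. By (A1) and $\|\nabla L(\theta^*)\|_\infty\le\lambda/4$, this gives

$$\mathcal E\le\tfrac54\lambda\|\Delta_S\|_1+\tfrac14\lambda\|\Delta_{S^c}\|_1-\sum_{l\notin S}|\Delta_l|(\lambda-\mu|\Delta_l|)_+. \tag{A4}$$

Since $\|\Delta\|_1\le3R/2$, we also have $\tau\|\Delta\|_1^2\le\frac38\lambda\|\Delta\|_1$.

Suppose that $t=\|\Delta\|_2>1$. Convexity of $L$ and (A2) at $v=\Delta/t$ give

$$\mathcal E\ge\alpha t-\tau\|\Delta\|_1^2/t\ge\alpha-\tfrac38\lambda\|\Delta\|_1.$$

Then (A4) yields $\alpha\le\frac{13}{8}\lambda\|\Delta\|_1\le\frac{39}{16}\lambda R<\alpha$, a contradiction.

So (A2) applies to $\Delta$ itself. Combining it with (A4) and the inequality $u_+\ge\frac34u$, we obtain

$$a\|\Delta\|_2^2-\tau\|\Delta\|_1^2\le\tfrac54\lambda\|\Delta_S\|_1-\tfrac12\lambda\|\Delta_{S^c}\|_1. \tag{A5}$$

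The left side is at least $-\frac38\lambda\|\Delta\|_1$, so $\|\Delta\|_1\le14\|\Delta_S\|_1\le14\sqrt s\|\Delta\|_2$. The left side is therefore at least $\frac{15}{16}a\|\Delta\|_2^2$. The right side is at most $\frac54\lambda\sqrt s\|\Delta\|_2$, which proves the first bound. The right side must also be nonnegative, so $\|\Delta\|_1\le\frac72\|\Delta_S\|_1\le\frac72\sqrt s\|\Delta\|_2$. This proves the second bound.

Now $\|\hat\theta\|_1\le R/2+5R/12<R$, so the constraint is inactive. Optimality in each coordinate and (A1) give

$$\|\nabla L(\hat\theta)\|_\infty\le\lambda,\qquad -\operatorname{sign}(\hat\theta_l)\nabla_lL(\hat\theta)\ge\lambda-\mu|\hat\theta_l|\quad\text{if }\hat\theta_l\ne0. \tag{A6}$$

Hence every $l$ in $T=\operatorname{supp}\hat\theta\setminus S$ satisfies

$$\tfrac34\lambda\le|\nabla_lL(\hat\theta)-\nabla_lL(\theta^*)|+\mu|\Delta_l|. \tag{A7}$$

By Assumption 2, $\nabla L$ is Lipschitz with constant $\kappa_2\rho_{\max}$. Taking the $\ell_2$ norm over $T$ gives $\frac34\lambda\sqrt{|T|}\le(\kappa_2\rho_{\max}+\mu)\|\Delta\|_2$, and the third bound follows from the first. ∎

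*Remark* 3. For part (i), the eigenvalue bound is needed only on sets $U$ of at most $\sqrt n$ columns. Indeed, $0\le\psi''\le\kappa_2$ then gives $\|\nabla_UL(\hat\theta)-\nabla_UL(\theta^*)\|_2^2\le\kappa_2\rho_{\max}\mathcal E=O(\lambda^2s)$. By (A7), every such $U\subseteq T$ has size $O(s)=o(\sqrt n)$, and therefore so does $T$.

#### A.2.3 Absence of false selections

This subsection and the next are needed only for part (ii). Replacing $v$ by $tv$ in (A2) and letting $t\to0$ gives

$$v^TQv\ge\alpha\|v\|_2^2-\tau\|v\|_1^2\qquad\text{for all }v. \tag{A8}$$

**Lemma 2.** *In addition to the hypotheses of Lemma 1, suppose that Assumption 4 holds and $80\tau s<\eta a$. If $r=\nabla L(\hat\theta)-Q\Delta$ satisfies $(2-\eta)\|r\|_\infty\le\frac34\eta\lambda$, then $\operatorname{supp}\hat\theta\subseteq S$.*

*Proof.* Let $m=\|\Delta_{S^c}\|_1$. Define $v$ by $v_{S^c}=\Delta_{S^c}$ and $v_S=-Q_{SS}^{-1}Q_{SS^c}\Delta_{S^c}$. Then $\|v_S\|_1\le(1-\eta)m$ and $(Qv)_S=0$. Since $\Delta-v$ is supported on $S$, (A8) gives

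$$v^TQ\Delta=v^TQv\ge\alpha\|\Delta_{S^c}\|_2^2-4\tau m^2.$$

On the other hand, (A6) gives

$$v^TQ\Delta=v^T\nabla L(\hat\theta)-v^Tr\le(1-\eta)\lambda m-\lambda m+\mu\|\Delta_{S^c}\|_2^2+\tfrac34\eta\lambda m.$$

As $\mu\le\alpha$, we get $\eta\lambda m\le16\tau m^2\le80\tau s\lambda m/a$. This forces $m=0$. ∎

#### A.2.4 Limit laws for a subset GLM

**Lemma 3.** *Consider (1) with nonrandom designs and nonrandom sets $D\supseteq\{j\}\cup\operatorname{supp}\beta^*$. Suppose that Assumption 2 holds, $|\varphi'''|\le\kappa_3$, $Q_{DD}\succeq(\alpha/2)I$ and $n^{-2}\sum_i\|x_{i,D}\|_2^4\to0$. Then the maximum likelihood estimator on $D$ exists with probability tending to one, and the statistics computed on $D$ satisfy (3).*

*Proof.* Put $H=nQ_{DD}$, $u_i=H^{-1/2}x_{i,D}$ and $K=2\rho_{\max}/\alpha$. Then

$$\sum_i\varphi''(\vartheta_i)u_iu_i^T=I,\qquad \sum_iu_iu_i^T\preceq KI,\qquad \sum_i\|u_i\|_2^4\to0.$$

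Let $\ell(h)$ denote $nL$ on the subset model, in the coordinates $h=H^{1/2}(\beta_D-\beta_D^*)$. We expand $\ell$ around the point $Z=\sum_i\varepsilon_iu_i$.

The errors are independent and centered, with bounded fourth moments by (A3). So $E(v^TZ)^4\le C'\|v\|_2^4$ for a constant $C'$ and all $v$. Consequently $\sum_i(u_i^TZ)^4=o_P(1)$. Now

$$\nabla\ell(Z)=\sum_iu_i\{\varphi'(\vartheta_i+u_i^TZ)-\varphi'(\vartheta_i)-\varphi''(\vartheta_i)u_i^TZ\}.$$

For each fixed $B$, Taylor's theorem therefore gives

$$\|\nabla\ell(Z)\|_2^2\le K\kappa_3^2\sum_i(u_i^TZ)^4=o_P(1),$$

$$\sup_{\|w\|_2\le B}\|\nabla^2\ell(Z+w)-I\|_{\rm op}\le K\kappa_3\max_i\big(|u_i^TZ|+B\|u_i\|_2\big)=o_P(1). \tag{A9}$$

It follows that

$$\ell(Z+w)-\ell(Z)=\tfrac12\|w\|_2^2+o_P(1)\qquad\text{uniformly for }\|w\|_2\le B. \tag{A10}$$

Let $w$ range over an affine subspace whose point $w_0$ nearest the origin has norm $O_P(1)$, and fix $\delta>0$. Every point of the subspace at distance $\delta$ from $w_0$ has $\|w\|_2^2=\|w_0\|_2^2+\delta^2$. By (A10), with probability tending to one, $\ell(Z+w)>\ell(Z+w_0)$ at all these points. By convexity, the minimum over the subspace is then attained within $\delta$ of $w_0$. Thus the minimizer is $w_0+o_P(1)$, and the minimum is $\ell(Z)+\frac12\|w_0\|_2^2+o_P(1)$.

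For the whole space $w_0=0$, so the maximum likelihood estimator satisfies $\|\hat h-Z\|_2=o_P(1)$. The hypothesis $\beta_j=\beta_j^*$ reads $b^Th=0$, where $b$ is the unit vector along $H^{-1/2}e_j$. For this subspace $w_0=-(b^TZ)b$. Together with (A9), this gives

$$W_j=\frac{b^T\hat h}{\sigma\{b^T[\nabla^2\ell(\hat h)]^{-1}b\}^{1/2}}=\frac{b^TZ}{\sigma}+o_P(1),\qquad \Lambda_j=\frac{(b^TZ)^2}{\sigma^2}+o_P(1).$$

Finally, $b^TZ$ has variance $\sigma^2$, and the fourth moments of its independent summands add up to $O(\sum_i\|u_i\|_2^4)=o(1)$. Lyapunov's central limit theorem gives $b^TZ/\sigma\xrightarrow{d}N(0,1)$. ∎

#### A.2.5 Proof of Theorem 1

*Proof of part (i).* The sparsity condition gives $\tau s\to0$ uniformly over the regressions. So, with probability tending to one, Lemma 1 applies to all of them. By Assumption 3, $|\Delta_l|\le4\lambda\sqrt s/(3a)<|\theta_l^*|$ for every $l\in S$. Hence $\hat S_*\supseteq S_*$ and $\hat\xi_j\supseteq\xi_j$ for all $j$. The third bound of Lemma 1 gives

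$$\max_j|D_j|\le1+|\hat S_*|+\max_j|\hat\xi_j|\le C(1+|S_*|+k)=o(\sqrt n).\qquad∎$$

*Proof of part (ii).* All notation now refers to step (a). Assumption 4 and a union bound give $M:=\max_{i,l}|x_{il}|=O_P(\sqrt{\log(np)})$. By Taylor's theorem, Lemma 1 and Assumption 5,

$$\|r-\nabla L(\beta^*)\|_\infty\le\tfrac12\kappa_3M\rho_{\max}\|\Delta\|_2^2=o_P(\lambda).$$

Thus $(2-\eta)\|r\|_\infty\le\frac34\eta\lambda$ with probability tending to one. Lemma 2 and part (i) then give $P(\hat S_*=S_*)\to1$.

We may therefore replace $D_j$ by $D=\{j\}\cup\hat\xi_j\cup S_*$, with the intercept if present. This set depends on the features alone, so we can condition on them and check the hypotheses of Lemma 3. With probability tending to one, $|D|\le d:=1+C(1+|S_*|+k)$ for all $j$. As $\tau d\to0$, (A8) gives $Q_{DD}\succeq(\alpha/2)I$.

By (A8), the diagonal entries of $Q$ are also at least $\alpha/2$. Since $Q$ has rank at most $n$, we have $p\alpha/2\le\operatorname{tr}Q\le n\kappa_2\rho_{\max}$, so $p=O(n)$. The features have uniformly bounded eighth moments. Chebyshev's inequality and a union bound over the $O(n)$ columns therefore give $\max_ln^{-1}\sum_ix_{il}^4=O_P(1)$. By the Cauchy-Schwarz inequality, simultaneously for all $j$,

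$$\frac1{n^2}\sum_i\|x_{i,D}\|_2^4\le\frac{d^2}{n}\max_l\frac1n\sum_ix_{il}^4=o_P(1).$$

Hence there are numbers $\delta_n\to0$ and sets of designs, of probability tending to one, on which this sum is at most $\delta_n$ and the other hypotheses of Lemma 3 hold for all $j$. The lemma applies along every sequence of such designs and every sequence of indices $j$. The conditional distribution functions of $W_j$ and $\Lambda_j$ thus converge uniformly over these designs and indices. Integrating over the features proves (3). ∎
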